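# Efficient Estimation for Parametric Delay Network Tomography with Polylogarithmically Many Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In delay network tomography, link delay distributions are estimated from end-to-end measurements on a multicast tree. Fast estimators generally give up statistical efficiency, while the usual theory for likelihood methods holds the network fixed as the number of probes grows. This paper shows that efficiency is attainable with far fewer probes than links. We assume a known tree with $N$ links, independent delays, end-to-end transmission probabilities bounded below, and link parameters in a compact set. The delay models include the exponential, gamma and inverse Gaussian families and several queueing models with an atom at zero. Once the number of probes $n$ exceeds a power of $\log N$, our estimator has mean squared error at most $1+n^{-c}$ times the minimax risk over a shrinking neighborhood of the truth. This holds on every tree and for every linear function of the link parameters. Outside a small set of load levels, the estimator attains the Cramér–Rao bound at the true parameter, up to the same factor. The method uses moment estimates to add artificial delays to the recorded data, and then makes one likelihood correction.

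**Index Terms:** network tomography, multicast, moment estimation, Cramér–Rao bound, one-step estimation, latent tree models, monitoring

## I. INTRODUCTION

A network operator who cannot access internal routers can still send multicast probes and record their delays at the periphery. Recovering link delay distributions from these records is the delay tomography problem. A monitoring period allows only a limited number of probes, so a large network can have many more parameters than probes.

The early literature balances accuracy against computation. The algebraic method of [2] is fast but inefficient. Pseudo-likelihood [3] and local likelihood [4] recover part of the lost efficiency. Lawrence, Michailidis and Nair [1] ask for estimation that is statistically efficient and also scales to large networks. They propose moment matching and prove asymptotic normality on a fixed tree. Asymptotic efficiency on a fixed network is discussed for characteristic function methods in [5], and is proved for a Gaussian projection method in [6].

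Less is known when the network grows. Bhamidi, Rajagopal and Roch [7] estimate the central moments of all links to a fixed accuracy from polylogarithmically many probes, but do not address efficiency. For related latent tree models, Mossel, Roch and Sly [8] control the inference of hidden states with inexact parameters in the Kesten–Stigum regime. Clancy, Lyu and Roch [9] analyze maximum likelihood for a two-state model with small noise, using a sample size exponential in the diameter of the tree.

This paper obtains the efficient constant with polylogarithmically many probes, on all trees, for the parametric models of Section III. We need no sparsity, light-traffic or correlation decay assumption. The main observation is that a delay can be added to an inaccessible link after the experiment, by adding it to the record of every receiver below that link. We call this *padding*. We pad each link so that its delay distribution equals a known reference distribution on average, with errors that are independent across links. The bias of a likelihood correction then has a bound that does not involve the size of the network.

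Several ingredients are borrowed. Moment matching follows [1], and the use of short quartets follows [7], [10]. The correction is a version of Le Cam's one-step method [11]. Bias reduction by Taylor expansions on independent batches is used in [12]. Artificial noise is used for a different kind of bias correction in [13].

Section II describes the problem and Section III the models. Section IV gives the estimator and the main theorem. Section V gives confidence limits for monitoring. The proofs are in the Appendices.

## II. THE INVERSE PROBLEM

Let $\mathcal T$ be a known tree with source $0$, receiver set $\mathcal R$ and $N$ links. The source has the single child $1$, and every internal node has at least two children. A link is named after its lower endpoint. Depth and degrees are unrestricted.

The link delays $X_k\ge 0$ are independent across links and probes. The law of $X_k$ is $F_{\theta_k}$, from a family indexed by an open set $\Theta\subset\mathbb R^d$. We fix a compact set $K\subset\Theta$ that contains every $\theta_k$, and a compact neighborhood $K^+\subset\Theta$ of $K$. The end-to-end delays are $Y=\mathbf AX$, where $\mathbf A$ is the routing matrix. We put $Y_0=0$.

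A probe is observed at a random set $S\subset\mathcal R$. These sets are i.i.d. and independent of the delays. Their law is unknown and does not depend on $\theta$. We assume that, for a constant $q>0$,

$$\mathbb P\{R\subset S\}\ge q\quad\text{for every set }R\text{ of at most four receivers.}\tag{1}$$

*Example:* Suppose that links drop packets independently, as in [1], and that each receiver is reached with probability at least $\alpha$. Then (1) holds with $q=\alpha^4$.

Let $s_t$ be the score function of the link family at $t$, and let $s(X)$ stack the vectors $s_{\theta_k}(X_k)$. The Fisher information $I(\theta)$ of one probe is the covariance matrix of $\mathbb E[s(X)\mid S,Y_S]$. For $u\in\mathbb R^{Nd}$, the Cramér–Rao bound for estimating $u'\theta$ from $n$ probes is $V_u(\theta)/n$, where

$$V_u(\theta)=u'I(\theta)^{-1}u .$$

We write $|\cdot|$ for the Euclidean norm, $\|\theta\|_\infty=\max_k|\theta_k|$, and $\iota$ for the unit mass at zero. Positive constants $c$ and $C$ may change between occurrences. They depend only on the link family, $K$, $K^+$ and $q$.

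## III. MODELS AND IDENTIFIABILITY

Call a family of laws $\{Q_\tau\}$ *$r$-analytic at $t$* if the following holds for every $p\ge2$. The likelihood ratios $dQ_\tau/dQ_t$ exist for real $|\tau-t|<r/p$, and they extend to an analytic map from the complex ball $|\tau-t|<r/p$ into $L^p(Q_t)$, with norm at most $3$.

We use four conditions, with constants uniform over $t\in K^+$ and small $\delta>0$.

**(A) Regularity.** The family $\{F_\tau\}$ is $c$-analytic at $t$, and $\mathbb E_te^{cX}\le C$.

**(B) Moment identifiability.** The cumulants $\kappa_j(\tau)$, $j\ge2$, determine $\tau$, and their gradients at $t$ span $\mathbb R^d$.

**(C) Padding.** There are laws $G_\tau=G_\tau^{t,\delta}$ on $[0,\infty)$, forming a family that is $c\delta^2$-analytic at $t$, such that

$$F_\tau*G_\tau=F_t*G_t.\tag{2}$$

A variable $W\sim G_t$ satisfies $\mathbb EW\le C\delta$ and $\mathbb Ee^{cW}\le C$.

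**(D) Closure.** The local flow $T_x$ of some smooth vector field on $\Theta$ satisfies $F_t*G_t=F_{T_\delta t}$. For independent $X\sim F_t$ and $W\sim G_t$, we have $\mathbb E|s_t(X+W)-s_t(X)|^2\le C\delta^c$.

Condition (B) is a smooth version of the identifiability condition in Proposition 2 of [1]. The map $T_x$ raises the load on a link. Conditions (C) and (D) say that any link with parameter near $t$ can be padded to look exactly like one fixed, slightly busier link.

*Example:* Let $F_\tau$ be exponential with mean $\tau$, and let $t^*=t+\delta$. Then $G_\tau=(\tau/t^*)\iota+(1-\tau/t^*)F_{t^*}$ satisfies $F_\tau*G_\tau=F_{t^*}$ for $\tau\le t^*$.

**Proposition 1:** Conditions (A)–(D) hold for the following families.

(a) The exponential family, and the mixture of an atom at zero with an exponential law, with both parameters unknown.

(b) The Tweedie families [14], which have $\mathrm{Var}(X)=\phi\mu^\gamma$, with mean $\mu$ and dispersion $\phi$ unknown on each link and $\gamma\in(1,2]\cup\{3\}$ known. These are the compound Poisson–gamma, gamma and inverse Gaussian families.

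(c) The compound geometric laws with Laplace transform
$$\Big[1+\sum_{j=1}^d\tau_j\big(1-\hat H_j(s)\big)\Big]^{-1},\qquad\tau_j>0,$$
where $H_1,\dots,H_d$ are known, linearly independent laws on $(0,\infty)$ with bounded support.

Conditions (A)–(C) also hold for:

(d) The laws on $\{0,\dots,d\}$ with positive probabilities whose generating polynomial has no zero in the closed unit disc. Here $G_t$ does not depend on $t$ and has mass at least $1-\delta$ at zero.

*Remark 1:* Family (a) contains the M/M/1 waiting time. By the Pollaczek–Khinchine formula, family (c) contains the M/G/1 waiting time with $d$ known packet sizes and unknown arrival rates. Family (d) is the binned model of [2]–[4], restricted for instance to strictly decreasing bin probabilities.

By (A), the cumulants are analytic. By (B) and compactness, there is a $J$ such that $\kappa=(\kappa_2,\dots,\kappa_J)$ has a Jacobian of rank $d$ on $K^+$, and so separates nearby points. A second compactness argument lets us increase $J$ until $\kappa$ is one-to-one on $K^+$. Define the moment matching map

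$$\Phi(z)=\arg\min_{\tau\in K^+}|\kappa(\tau)-z|^2 .$$

It satisfies $\Phi(\kappa(\tau))=\tau$. By the implicit function theorem it is analytic near $\kappa(K)$, so it has a bounded analytic extension to a complex $2c_*$-neighborhood of $\kappa(K)$, for some $c_*>0$.

Under (C), let $\bar I(t)$ be the Fisher information at $\tau=t$ for the network with link laws $F_{\tau_k}*G_{t_k}^{t_k,\delta}$, the padding laws being held fixed. The next proposition makes identifiability quantitative.

**Proposition 2:** Assume (1) and (A)–(C), and let $\ell=\log 3N$.

(a) For each link $k$ there are two differences $U_{k1},U_{k2}$ of end-to-end delays, involving a set $R_k$ of at most four receivers. For $j\ge 2$, the joint cumulant of $j-1$ copies of $U_{k1}$ and one copy of $U_{k2}$ equals $\kappa_j(\theta_k)$. Both differences are signed sums of delays on a set $E_k$ of at most $C\ell$ links. Each $E_k$ meets at most $C\ell^2$ of the others.

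(b) For $t\in(K^+)^N$, the eigenvalues of $I(t)$ and $\bar I(t)$ lie in $[c\ell^{-C},C]$.

## IV. ESTIMATION

### A. Problem Formulation

The classical one-step estimator adds the normalized score to a pilot estimate. Its bias contains a product of pilot errors for every pair of links, every triple, and so on. When $N$ is much larger than $n$, bounding these terms separately is useless.

The law of a probe, however, is linear in each link distribution. If the errors in the link distributions are independent and centered, then terms belonging to different sets of links are orthogonal, and Parseval's identity bounds all of them together. The difficulty is that the errors must be centered *given* the model at which the score is computed. Padding achieves this by moving the data toward a model that has already been fixed.

### B. Fitting

Set
$$L=\lceil100\log(Nn)\rceil,\qquad m=\lceil n^{0.9}\rceil,\qquad \varepsilon=n^{-0.44},\qquad\delta=n^{-0.05}.$$
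Color the links greedily with at most $CL^2$ colors, so that links of one color have disjoint sets $E_k$. Set aside one common batch of $m$ probes, and $L$ further batches of $m$ probes for each color. Index the remaining probes by $i=1,\dots,n_1$.

*Step 1 (moments).* For a link $k$ and a batch, keep the probes with $R_k\subset S$ and split them into groups of $J$. Each joint cumulant in Proposition 2(a) of order at most $J$ is a linear combination of products of at most $J$ raw moments. Evaluate the factors of each product on different probes of a group, and average over groups. This gives an unbiased estimate of $\kappa(\theta_k)$.

Let $z_{k,0}$ be the estimate from the common batch, and let $z_{k,1},\dots,z_{k,L}$ be those from the batches of the color of $k$. Put
$$t_k=\Phi(z_{k,0}),\qquad D_{k,j}=(z_{k,j}-z_{k,0})\,\mathbf 1\{|z_{k,j}-z_{k,0}|\le2\varepsilon\}.$$

*Step 2 (bias removal).* For a map $\Psi$ analytic near $z_{k,0}$, define

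$$\tilde\Psi=\sum_{j=0}^L\frac1{j!}\Psi^{(j)}(z_{k,0})[D_{k,1},\dots,D_{k,j}].\tag{3}$$

Let $\tilde\theta_k$ be (3) with $\Psi=\Phi$. Take the family $G_\tau=G_\tau^{t_k,\delta}$ and write $g_\tau=dG_\tau/dG_{t_k}$. Let $\tilde g_k$ be (3) with $\Psi(z)=g_{\Phi(z)}$. Let $\nu_k$ be the probability law proportional to $\max(\tilde g_k,0)\,dG_{t_k}$.

*Step 3 (padding).* For each remaining probe, draw independent $W_{ik}\sim\nu_k$, and replace $Y_i$ by $Y_i+\mathbf AW_i$ on $S_i$. These are the end-to-end delays produced by the link delays $X_i^*=X_i+W_i$.

*Step 4 (correction).* The reference model is $P=\bigotimes_kP_k$, where $P_k=F_{t_k}*G_{t_k}$. For $(X,W)\sim F_{t_k}\otimes G_{t_k}$, put $\bar s_k(x)=\mathbb E[s_{t_k}(X)\mid X+W=x]$. Stack these functions into $\bar s$, and define
$$\xi_S=\mathbb E_P\big[\bar s(X^*)\mid(\mathbf AX^*)_S\big].$$
This is a function of the padded observations. For each $i\le n_1$, simulate $N$ probes from $P$, observed at $S_i$. Let $M_0$ be the average of $\xi_S\xi_S'$ over all the simulated probes, and let $M=M_0+n^{-1/4}\mathrm{Id}$. The estimator is

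$$\hat\theta=\tilde\theta+M^{-1}\bar\xi,\qquad\bar\xi=\frac1{n_1}\sum_{i=1}^{n_1}\xi_{S_i}(X_i^*).\tag{4}$$

We output $0$ instead if some $z_{k,j}$ cannot be formed, if some $z_{k,0}$ is farther than $c_*$ from $\kappa(K)$, or if (4) has norm above $(Nn)^2$.

The procedure involves no optimization over the network. Apart from single-link operations (evaluating $\Phi$, $\bar s_k$ and (3), and drawing from one-dimensional laws), it uses $O(N^3n)$ arithmetic operations and at most $(N+1)n$ evaluations of $\xi_S$. Each evaluation is one upward–downward pass through the tree. For integer delays bounded by $y$, a pass costs $O(Ny^2)$ operations. For continuous delays it involves one-dimensional integrals, which we treat as exact.

### C. Large Sample Behavior

In the results below, $c_0$ and $C_0$ are positive constants that depend only on the link family, $K$, $K^+$ and $q$. The results hold for every tree, every $\theta\in K^N$, every nonzero $u\in\mathbb R^{Nd}$, and every

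$$n\ge C_0(\log3N)^{C_0}.\tag{5}$$

**Proposition 3:** Under (1), (5) and (A)–(C),
$$n\,\mathbb E_\theta[u'(\hat\theta-\theta)]^2\le(1+n^{-c_0})\sup_{\|t-\theta\|_\infty\le n^{-2/5}}u'\bar I(t)^{-1}u .$$

With the closure condition, this bound is optimal for the original network.

**Theorem 1:** Assume (1), (5) and (A)–(D). Let $r=n^{-1/25}$ and $V^*=\sup_{\|t-\theta\|_\infty\le r}V_u(t)$.

(a) The estimator (4) satisfies
$$n\,\mathbb E_\theta[u'(\hat\theta-\theta)]^2\le(1+n^{-c_0})\,V^*.$$

(b) Every estimator $\check\theta$ based on $n$ probes, even one that knows the law of $S$, satisfies
$$\sup_{\|t-\theta\|_\infty\le2r}n\,\mathbb E_t[u'(\check\theta-t)]^2\ge(1-n^{-c_0})\,V^*.$$

(c) Let $\theta(x)=(T_x\theta_k)_k$, and suppose that $\theta(x)\in K^N$ for $0\le x\le x_0\le1$. For all such $x$ outside a set of Lebesgue measure at most $n^{-c_0}$, which may depend on $u$,
$$n\,\mathbb E_{\theta(x)}[u'(\hat\theta-\theta(x))]^2\le(1+n^{-c_0})\,V_u(\theta(x)).$$

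*Remark 2:* One estimator serves for every $u$, so the theorem covers single links, sums along paths and network averages. Part (b) also applies to flexicast experiments [4] that address each of the $n$ probes to a subset of the receivers, even adaptively. Such data can be obtained by discarding multicast observations.

*Remark 3:* On a fixed tree, $V^*\to V_u(\theta)$. We do not prove that this convergence is uniform over trees. Part (c) shows instead that the Cramér–Rao bound at the truth is attained at most load levels on every tree. For family (d), our efficiency statement is only Proposition 3, whose benchmark is the network with a known jitter of probability at most $\delta$ on each link.

## V. NETWORK MONITORING

Control limits require the sampling distribution of the estimator. It is approximately normal, with a variance supplied by the matrix already computed in Step 4.

**Proposition 4:** Under (1), (5) and (A)–(C), the distribution function of
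$$\frac{\sqrt{n_1}\;u'(\hat\theta-\theta)}{\sqrt{u'M^{-1}u}}$$
is uniformly within $n^{-c_0}$ of the standard normal distribution function. (Take $M=\mathrm{Id}$ if the procedure stops before Step 4.)

Thus normal control limits for any prespecified $u'\theta$ have their nominal false alarm probability per period, up to an error of $2n^{-c_0}$.

## VI. CONCLUSION

For the families in Proposition 1(a)–(c), a large network does not force a loss of statistical efficiency. Moment estimates, padding and one likelihood correction attain the local minimax risk with a number of probes polylogarithmic in the number of links.

The exponent $C_0$ in our proof is large, and we make no claim about performance at practical sample sizes. Heavy-tailed families such as the log-normal are not covered. It also remains to determine whether the Cramér–Rao bound can be attained at every parameter value under (5).

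## APPENDIX A
## PROOF OF PROPOSITION 1

We first record a consequence of (A) that is used throughout. Write $f_\tau=dF_\tau/dF_t$, and use a dot for derivatives in $\tau$. For fixed $p$ and nearby $t,\tau\in K^+$, in $L^p(F_t)$,

$$\|s_t\|_p\le C_p,\qquad\|f_\tau-1\|_p+\|\dot f_\tau-s_t\|_p+\|s_\tau-s_t\|_p\le C_p|\tau-t|.\tag{6}$$

Cauchy's estimates give all the bounds except the one on $s_\tau-s_t$. For that one, write $s_\tau-s_t=(\dot f_\tau-s_t)-s_\tau(f_\tau-1)$. The moments of $s_\tau$ under $F_t$ are bounded by Cauchy–Schwarz and (A) at $\tau$, so Hölder's inequality applies.

We need three facts about analytic families.

(i) The property passes to functions of the variable, because conditional expectation contracts $L^p$. It passes to independent pairs, with $r$ reduced by a constant factor, by the Schwarz lemma.

(ii) Consider an exponential family whose natural parameter $\eta(\tau)$ is analytic with bounded derivative. Suppose that its log-partition function $\Omega$ is analytic, with $|\nabla\Omega|\le C/r$, on the complex ball of radius $r\le1$ about $\eta=\eta(t)$. Then the family is $cr$-analytic. Indeed, with $\Delta=\eta(\tau)-\eta$, the logarithm of the $L^p$ norm of the likelihood ratio is
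$$p^{-1}[\Omega(\eta+p\,\mathrm{Re}\,\Delta)-\Omega(\eta)]-\mathrm{Re}[\Omega(\eta+\Delta)-\Omega(\eta)]\le2C|\Delta|/r$$
whenever $p|\Delta|<r$.

(iii) Consider compound Poisson laws with Lévy measure $(1+w_\tau)\,d\lambda$, where $\lambda$ has mass at most $C$. Suppose that $w_\tau$ is analytic and $\sup|w_\tau|\le C|\tau-t|/\delta$ for $|\tau-t|\le c\delta$. This family is $c\delta$-analytic. Indeed, the likelihood ratio of the Poisson process of jumps has $p$th absolute moment $\exp\int(|1+w_\tau|^p-1-p\,\mathrm{Re}\,w_\tau)\,d\lambda$.

*Condition (A).* Each family is a regular exponential family or the image of one. For the compound Poisson–gamma law, use the process of jumps. For (c), use the negative multinomial counts of the $d$ jump types. Facts (i) and (ii) apply. The exponential moment bound follows from the Laplace transforms.

*Condition (B).* In each family, $\log\hat F_\tau(s)$ and its derivatives in $\tau$ are real-analytic for $s>-c$ and are $o(s)$ as $s\to\infty$. If two parameters give the same cumulants of all orders $j\ge2$, the difference of their log-transforms is linear in $s$, and hence zero. Likewise, if a directional derivative of all these cumulants vanishes, so does that of the log-transform. The explicit parametrizations then force the parameters to agree, or the direction to be zero. In (c) this uses the linear independence of the $H_j$.

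*Padding for (a) and (b).* For complex $b$ with $|b-b_0|\le\delta/2$,

$$|e^{-bx}-e^{-b_0x}|\le|b-b_0|\,xe^{-(b_0-\delta/2)x}\le\frac{|b-b_0|}{\delta}\big(e^{-(b_0-\delta)x}-e^{-b_0x}\big).\tag{7}$$

The laws in (b) have no drift and have Lévy density $ax^{-1-\alpha}e^{-bx}$, where $\alpha=(\gamma-2)/(\gamma-1)$. The pair $(a,b)$ is an analytic reparametrization of $(\mu,\phi)$, and such changes preserve the conditions. For $t=(a_0,b_0)$, let $T_\delta t=(a^*,b^*)=(a_0+\delta,b_0-\delta)$. Let $G_\tau$ have Lévy density
$$(a^*-a)x^{-1-\alpha}e^{-b^*x}+ax^{-1-\alpha}(e^{-b^*x}-e^{-bx}).$$
Then $F_\tau*G_\tau=F_{T_\delta t}$.

The second summand has mass $O(\delta)$ at $\tau=t$, and it satisfies (iii) by (7). The same is true of the first summand when $\alpha<0$. When $\alpha=0$, the first summand gives a gamma law with shape $\sigma=a^*-a$, and (ii) applies with $r=\delta/2$. When $\alpha=1/2$, it gives the density
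$$\sigma x^{-3/2}\exp\big(-\pi\sigma^2/x-b^*x+2\sigma\sqrt{\pi b^*}\big),$$
and (ii) applies with $\eta=\sigma^2$ and $r=\delta^2/2$. Fact (i) combines the two summands.

The laws in (a) have Lévy density $e^{-bx}/x$ or $(e^{-bx}-e^{-b_1x})/x$, where $b<b_1$ and the atom is $b/b_1$. Let $T_\delta$ decrease $b$ by $\delta$, and define $G_\tau$ by subtracting Lévy densities as before. Then (7), applied to both $b$ and $b_1$, verifies (iii).

*Padding for (c).* Let $T_\delta t=e^\delta t$ and $F^*=F_{T_\delta t}$. Dividing Laplace transforms gives
$$G_\tau=e^{-\delta}\iota+(1-e^{-\delta})F^*+\sum_j(\tau_j-t_j)(\iota-H_j)*F^* .$$
The identity $(1+e^\delta\sum_jt_j)F^*=\iota+e^\delta\sum_jt_jH_j*F^*$ shows that $H_j*F^*\le CF^*$. Hence $|dG_\tau/dG_t-1|\le C|\tau-t|/\delta$, which gives positivity and analyticity.

*The remaining bounds for (a)–(c).* The moment bounds on $W$ follow from $X+W\sim F_{T_\delta t}$. By (6), $s_t(X)$ and $s_t(X+W)$ have bounded fourth moments. By Hölder's inequality, (D) follows if they differ by at most $C\delta^c$ outside an event of probability $C\delta^c$.

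Except in the gamma and inverse Gaussian cases, $\mathbb P\{W>0\}\le C\delta$, which suffices. In those two cases the score has $x$-derivative at most $C(1+x^{-2})$. So the difference is at most $C\delta^{1/4}$ unless $X<\delta^{1/8}$ or $W>\delta^{1/2}$. These events have probability at most $C\delta^c$.

*Padding for (d).* Choose $\rho<1$ so that no generating polynomial with parameter in $K^+$ vanishes on $|z|\le1/\rho$. Let $\Gamma(j)=(1-\rho)\rho^j$ for $j\ge0$, and let $G_t=(1-\delta)\sum_{i\ge0}\delta^i\Gamma^{*i}$. This law has the required moments, and $\Gamma*G_t\le G_t/\delta$.

Let $Q_\tau$ be the coefficient sequence of the generating polynomial of $F_t$ divided by that of $F_\tau$. Cauchy's estimates give $|Q_\tau-\iota|\le C|\tau-t|\,\Gamma$. Thus $G_\tau=Q_\tau*G_t$ has mass one, satisfies (2), and has $|dG_\tau/dG_t-1|\le C|\tau-t|/\delta$. □

## APPENDIX B
## PROOF OF PROPOSITION 2

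(a) The *spine* of a link $w$ starts with $w$ and repeatedly passes to a child with the fewest descendant receivers. It ends at a receiver $e(w)$ and has at most $1+\log_2N$ links. Order each set of siblings cyclically, and let $w^+$ be the successor of $w$.

If $k$ is a receiver, put $a_1=a_2=k$. Otherwise let $a_1,a_2$ be the ends of the spines of two children of $k$. Let $v$ be the parent of $k$, and choose $b_1,b_2$ as follows.

- If $v=0$, put $b_1=b_2=0$.
- If $v$ has at least three children, put $b_1=e(k^+)$ and $b_2=e(k^{++})$.
- If $v$ has two children, put $b_1=e(k^+)$. Put $b_2=0$ if $v=1$, and $b_2=e(v^+)$ otherwise.

Set $U_{kj}=Y_{a_j}-Y_{b_j}$. The only link delay present in both differences is $X_k$, with sign $+$ in each. Multilinearity of cumulants and independence give the cumulant identity.

The set $E_k$ consists of $k$, possibly $v$, and at most four spines. The spine of $w$ is used by at most five links: the parent of $w$, two siblings of $w$, and two children of the preceding sibling. A link lies on at most $1+\log_2N$ spines. So each link lies in at most $C\ell$ of the sets $E_k$, which gives the overlap bound.

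(b) We treat link laws $F_{\tau_k}*G_k$, where the $G_k$ are fixed and have bounded exponential moments. Taking $G_k=\iota$ gives $I(t)$. The observed score $\xi$ is the conditional expectation of $s(X)$ given the observation. Hence $\mathbb E(w'\xi)^2\le\mathbb E(w's)^2\le C|w|^2$.

For the lower bound, let $Z_k$ be the vector of monomials of degree at most $J$ in $(U_{k1},U_{k2})$. By (a), a fixed polynomial map $\Pi$ satisfies $\Pi(\mathbb E_\tau Z_k)=\kappa(\tau_k)+\text{const}$. Let $\dot\kappa(t_k)^+$ be a left inverse of the Jacobian of $\kappa$, with norm at most $C$. Put
$$\varphi_k=\dot\kappa(t_k)^+\,\nabla\Pi(\mathbb EZ_k)\,(Z_k-\mathbb EZ_k).$$
Then $\mathbb E|\varphi_k|^2\le C\ell^C$. Differentiating the identity for $\Pi$ in $\tau_j$ gives $\mathbb E[\varphi_ks_{t_j}(X_j)']=\mathbf 1\{j=k\}\,\mathrm{Id}$.

The statistic
$$\varphi=\sum_kw_k'\varphi_k\,\frac{\mathbf 1\{R_k\subset S\}}{\mathbb P\{R_k\subset S\}}$$
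is a function of the observation, so $\mathbb E[\varphi\,w'\xi]=\mathbb E[\varphi\,w's]=|w|^2$. Given $S$, terms with disjoint $E_k$ are independent and centered. Thus $\mathbb E\varphi^2\le C\ell^C|w|^2$, by (1) and the overlap bound. Cauchy–Schwarz gives $\mathbb E(w'\xi)^2\ge c\ell^{-C}|w|^2$. □

## APPENDIX C
## PROOF OF PROPOSITION 3

We choose $C_0$ last. By (5), we may then use any finite number of inequalities of the form $CL^C\le n^c$. In particular, $n_1\ge n-n^{0.95}$. Take $|u|=1$ and put $\beta=(Nn)^{-40}$.

We use two standard inequalities. For independent centered variables and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum Z_i\Big\|_p\le C\sqrt p\,\Big(\sum\|Z_i\|_p^2\Big)^{1/2}.\tag{8}$$

For $n$ independent, centered, symmetric $D\times D$ matrices of norm at most $b$, the norm of the average exceeds $x$ with probability at most $2D\exp(-nx^2/8b^2)$ [15].

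*The good event.* By (1) and a binomial tail bound, every link has at least $qm/2$ usable probes in each of its batches, except with probability $N(L+1)e^{-cm}$. Condition on receiver sets with this property.

By (A), $\|U_{kj}\|_p\le CpL$. So the estimate from one group of $J$ probes has $L^p$ norm at most $C(pL)^J$. Applying (8) with $p=L$ gives

$$\|z_{k,j}-\kappa(\theta_k)\|_L\le L^Cm^{-1/2}\le\varepsilon/e,\qquad\mathbb P\{|z_{k,j}-\kappa(\theta_k)|>\varepsilon\}\le e^{-L}.\tag{9}$$

Let $\bar I_n=n_1^{-1}\sum_i\mathbb E_P[\xi_{S_i}\xi_{S_i}']$. Given only the common batch, this is an average of i.i.d. matrices with mean $\bar I(t)$ and norm at most $C$.

Let $\mathcal F$ be generated by the common batch and all the receiver sets. Let $\mathcal G\in\mathcal F$ be the event that the counts of usable probes are as above, that $|z_{k,0}-\kappa(\theta_k)|\le\varepsilon$ for all $k$, and that $\|\bar I_n-\bar I(t)\|\le n^{-1/4}$. The preceding bounds give $\mathbb P(\mathcal G^c)\le\beta$. On $\mathcal G$ we have $\|t-\theta\|_\infty\le C\varepsilon\le n^{-2/5}$.

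Until the last paragraph of this appendix, we condition on $\mathcal F$ and assume that $\mathcal G$ holds. In particular, the reference model $P$ is fixed.

**Lemma 1:** The pairs $(\tilde\theta_k,\nu_k)$ are independent over $k$. The law $F_{\theta_k}*\nu_k$ has a density $1+h_k$ with respect to $P_k$, where
$$h_k=(\theta_k-\tilde\theta_k)'\bar s_k+r_k .$$
In $L^2(P_k)$, we always have $\|h_k\|\le n^{-1/3}$ and $\|r_k\|\le n^{-2/3}$. Moreover, $\|\mathbb Eh_k\|\le\beta$ and $\|\mathbb Er_k\|\le\beta$.

*Proof:* Distinct variables $D_{k,j}$ use either different probes or disjoint sets of links, so they are mutually independent. This proves the first claim.

Now drop the index $k$. By (9) and Cauchy–Schwarz,
$$|\mathbb ED_j-(\kappa(\theta)-z_0)|\le e^{-L/2}.$$
Let $\Psi$ be analytic and bounded by $C$ on the complex ball of radius $R$ about $z_0$, with values in a Banach space. By Cauchy's estimates and polarization, the $j$-linear map $\Psi^{(j)}(z_0)/j!$ has norm at most $C(e/R)^j$. If $\eta=2e\varepsilon/R\le1/e$ and $R\le1$, it follows that

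$$\|\tilde\Psi-\Psi(z_0)\|\le C\eta,\qquad\|\tilde\Psi-\Psi(z_0)-\Psi^{(1)}(z_0)D_1\|\le C\eta^2,\tag{10}$$

$$\|\mathbb E\tilde\Psi-\Psi(\kappa(\theta))\|\le C\eta^{L+1}+\frac CR\,e^{-L/2}\sum_{j\ge1}j\eta^{j-1}\le\frac CR\,e^{-L/2}.\tag{11}$$

For (11), independence moves the expectation into each argument of (3). We then replace the arguments $\mathbb ED_j$ by $\kappa(\theta)-z_0$ one at a time, and bound the tail of the Taylor series.

Apply this first to $\Phi$, with $R=c$. We get
$$\tilde\theta-t=\Phi^{(1)}(z_0)D_1+O(\varepsilon^2),\qquad|\tilde\theta-\theta|\le C\varepsilon,\qquad|\mathbb E\tilde\theta-\theta|\le Ce^{-L/2}.$$

Apply it next to $g_{\Phi(\cdot)}$, with values in $L^p(G_t)$ for $p=L$. By (C) we may take $R=c\delta^2/L$, so that $\eta=CLn^{-0.34}$. We have $\int\tilde g\,dG_t=1$, because $\int g_\tau\,dG_t=1$ for all $\tau$. By (10), the negative part of $\tilde g$ satisfies
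$$\|\tilde g^-\|_2^2\le\|\tilde g-1\|_L^L\le e^{-L}.$$
So $\hat g=d\nu/dG_t$ is within $Ce^{-L/2}$ of $\tilde g$ in $L^2(G_t)$. Since $\|\dot g_t\|_2\le C/R$, we obtain

$$\|\hat g-1-(\tilde\theta-t)'\dot g_t\|_2\le C\eta^2,\qquad\|\mathbb E\hat g-g_\theta\|_2\le Cne^{-L/2}.\tag{12}$$

Let $\mathcal C$ denote conditional expectation given $X+W$ under $F_t\otimes G_t$. Then $1+h=\mathcal C[f_\theta(X)\hat g(W)]$. Identity (2) says that $\mathcal C[f_\tau g_\tau]=1$. Taking $\tau=\theta$ and using (12) gives $\|\mathbb Eh\|\le Cne^{-L/2}$. Differentiating at $\tau=t$ gives $\mathcal C[\dot g_t]=-\bar s$.

Finally, $f_\theta=1+(\theta-t)'s_t+O(\varepsilon^2)$ in $L^2(F_t)$. Multiply this by the expansion in (12) and apply $\mathcal C$. The result is $h=(\theta-\tilde\theta)'\bar s+r$, with $\|r\|\le C\eta^2\le n^{-2/3}$. The remaining bounds follow from those on $\tilde\theta$ and from $e^{-L/2}\le(Nn)^{-50}$. □

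Given the $\nu_k$, the vectors $X_i^*$ are i.i.d. with density
$$\Lambda(x)=\prod_k(1+h_k(x_k))$$
with respect to $P$. Inner products below are in $L^2(P)$. Splitting each $L^2(P_k)$ into constants and centered functions gives the orthogonal Hoeffding decomposition $\varphi=\sum_A\varphi_A$ over sets $A$ of links [11].

**Lemma 2:** For every fixed $\varphi\in L^2(P)$,
$$\mathbb E\langle\varphi,\Lambda\rangle^2\le e\sum_A(2n^{-2/3})^{|A|}\|\varphi_A\|^2 .$$
Also, $\|\mathbb E\Lambda-1\|^2\le2N\beta^2$.

*Proof:* Consider the positive operator $O_k=\mathbb E[(1+h_k)\otimes(1+h_k)]$ on $L^2(P_k)$. For a constant $a$ and a centered function $f$, its quadratic form at $a+f$ is
$$a^2+2a\langle f,\mathbb Eh_k\rangle+\mathbb E\langle f,h_k\rangle^2\le(1+\beta)a^2+2n^{-2/3}\|f\|^2 .$$
By independence, $\mathbb E\langle\varphi,\Lambda\rangle^2$ is the quadratic form of $\bigotimes_kO_k$ at $\varphi$. Tensor products preserve the order of positive operators, and $(1+\beta)^N\le e$. This proves the first bound. For the second, $\|\mathbb E\Lambda-1\|^2=\prod_k(1+\|\mathbb Eh_k\|^2)-1$. □

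*The error decomposition.* Put $a=\bar I_n^{-1}u$ and $v=u'a$. By Proposition 2(b) and the definition of $\mathcal G$,
$$|a|\le L^C,\qquad c\le v\le L^C,\qquad v\le(1+n^{-c})\,u'\bar I(t)^{-1}u .$$
Regard $\psi^i=a'\xi_{S_i}$ as a function of the vector of link delays, and put $\psi=n_1^{-1}\sum_i\psi^i$. These functions are centered under $P$. Since $\mathbb E_P[\xi_S\bar s']=\mathbb E_P[\xi_S\xi_S']$,

$$\langle\psi,\bar s_k\rangle=u_k,\qquad\|\psi\|^2\le\frac1{n_1}\sum_i\|\psi^i\|^2=v.\tag{13}$$

Jensen's inequality, (6) and (8) give $\|w'\xi_S\|_6\le C|w|$ for every $w$ and $S$. In particular, $\|\psi^i\|_6\le L^C$.

Before the final truncation, $u'(\hat\theta-\theta)=B_1+B_2+B_3$, where
$$B_1=u'(\tilde\theta-\theta)+\langle\psi,\Lambda\rangle,\qquad B_2=\frac1{n_1}\sum_i\big[\psi^i(X_i^*)-\langle\psi^i,\Lambda\rangle\big],\qquad B_3=(M^{-1}u-a)'\bar\xi .$$

*The bias $B_1$.* By Lemma 1 and (13),
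$$\langle\psi_{\{k\}},\Lambda\rangle=\langle\psi_{\{k\}},h_k\rangle=u_k'(\theta_k-\tilde\theta_k)+\langle\psi_{\{k\}},r_k\rangle .$$
The pilot error therefore cancels, and
$$B_1=\sum_k\langle\psi_{\{k\}},r_k\rangle+\Big\langle\sum_{|A|\ge2}\psi_A,\Lambda\Big\rangle .$$
The first sum has independent terms. Its variance is at most $n^{-4/3}v$, and its mean is at most $\beta\sqrt{Nv}$ in absolute value. By Lemma 2, the last term has second moment at most $4e\,n^{-4/3}v$. Hence

$$\mathbb EB_1^2\le Cn^{-4/3}v.\tag{14}$$

*The sampling error $B_2$.* Given the $\nu_k$, its terms are independent and centered. By the second part of Lemma 2,

$$\mathbb EB_2^2\le\frac1{n_1^2}\sum_i\langle(\psi^i)^2,\mathbb E\Lambda\rangle\le\frac{v+L^C\beta\sqrt N}{n_1}.\tag{15}$$

*The simulation error $B_3$.* For a fixed $w$, split $w'\bar\xi$ into its mean given the $\nu_k$ and a remainder. Lemma 2 bounds the mean, since $w'\xi_S$ is centered under $P$. The argument for (15) bounds the remainder. Together they give $\mathbb E(w'\bar\xi)^2\le Cn^{-2/3}|w|^2$.

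Let $a^*=(\bar I_n+n^{-1/4}\mathrm{Id})^{-1}u$. Then $|a^*-a|\le L^Cn^{-1/4}$, and
$$M^{-1}u-a^*=M^{-1}(\bar I_n-M_0)a^*,\qquad\|M^{-1}\|\le n^{1/4}.$$
The matrix $M_0$ has mean $\bar I_n$ and averages $Nn_1$ independent terms. Also $\mathbb E_P[|\xi_S|^2(\xi_S'a^*)^2]\le CN|a^*|^2$. Hence $\mathbb E|(\bar I_n-M_0)a^*|^2\le L^C/n$. As $M$ and $\bar\xi$ are independent given $\mathcal F$,

$$\mathbb E|M^{-1}u-a|^2\le L^Cn^{-1/2},\qquad\mathbb EB_3^2\le L^Cn^{-7/6}.\tag{16}$$

By (14)–(16), the conditional mean squared error is at most $(1+n^{-c})v/n$.

*Truncation.* Applying this bound to the coordinate vectors gives $\mathbb E|\hat\theta|^2\le CN$ before truncation. On $\mathcal G$, truncation thus occurs with probability at most $CN(Nn)^{-4}$, and then causes a loss of at most $|\theta|^2\le CN$. On $\mathcal G^c$ the loss is at most $C(Nn)^4$. These events add $O(n^{-4})$ to the risk, which is absorbed because $v\ge c$. □

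## APPENDIX D
## PROOF OF THEOREM 1

We first compare information matrices. Let $t$ and $\tau$ lie within $C\delta$ of $K^N$, with $\|\tau-t\|_\infty\le Cn^{-2/5}$. Pad the network with parameter $\tau$ by the laws $G_{\tau_k}^{t_k,\delta}$. By (2) and (D), the padded link laws are $P_k=F_{T_\delta t_k}$.

Let $\bar I(\tau;t)$ be the information about $\tau$ when these padding laws are held fixed. Then $\bar I(t;t)=\bar I(t)$. Padding is a randomization of the observed data, so $\bar I(\tau;t)\preceq I(\tau)$.

The score of a padded link is $\mathcal C[\dot f_\tau g_\tau]$. By (6) and (C), it is within $Cn^{-2/5}\delta^{-2}\le\delta$ of $\bar s=\mathcal C[s_t]$ in $L^2$. By (D) and (6), $\bar s$ is within $C\delta^c$ of $s_{T_\delta t}$. The differences between these scores are centered and independent across links. So, for every $w$, the two observed scores in direction $w$ differ by at most $C\delta^c|w|$ in $L^2(P)$. It follows that
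$$\|\bar I(\tau;t)-I(T_\delta t)\|\le C\delta^c .$$
By Proposition 2(b), there is an $\omega=n^{-c}$ such that

$$u'\bar I(t)^{-1}u\le(1+\omega)V_u(T_\delta t),\qquad V_u(\tau)\le(1+\omega)V_u(T_\delta t).\tag{17}$$

*Part (a).* Combine Proposition 3 with the first inequality of (17), and note that $\|T_\delta t-\theta\|_\infty\le C\delta\le r$.

*Part (b).* Take $|u|=1$, and fix $t$ with $\|t-\theta\|_\infty\le r$. Let $a=I(t)^{-1}u/V_u(t)$. Then $u'a=1$ and $|a|\le L^C$. The segment $t+xa$, $|x|\le n^{-1/3}$, lies within $2r$ of $\theta$. Its information is $j(x)=a'I(t+xa)a$, and $j(0)=1/V_u(t)$.

Let $Q_x$ be the law of $(X,S)$ along this segment. Put
$$\sigma_x=\sum_ka_k's_{t_k+xa_k}(X_k),\qquad\varphi=\mathbb E_x[\sigma_x\mid S,Y_S].$$
The projection property of conditional expectation gives
$$j(x)=\mathbb E_x[2\varphi\sigma_x-\varphi^2],\qquad j(0)\ge\mathbb E_0[2\varphi\sigma_0-\varphi^2].$$
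Under $Q_x$, (6) and (8) give
$$\|\varphi\|_4\le\|\sigma_x\|_4\le C|a|,\qquad\|\sigma_x-\sigma_0\|_4\le C|x||a|^2,\qquad\Big\|\frac{dQ_0}{dQ_x}-1\Big\|_2^2\le e^{Cx^2|a|^2}-1 .$$
By Hölder's inequality, $j(x)\le j(0)+L^Cn^{-1/3}$.

We now use the van Trees inequality [16], [17] with a cosine-squared prior. For a model on $[-b,b]$ that is differentiable in quadratic mean and has information at most $\bar j$, it states that every estimator from $n$ observations has maximal mean squared error at least $(n\bar j+\pi^2/b^2)^{-1}$. Our model inherits this differentiability from the link delays, by (A). With $b=n^{-1/3}$, the maximal risk for $u'(t+xa)=u't+x$ is at least
$$\big(n/V_u(t)+L^Cn^{2/3}\big)^{-1}\ge(1-n^{-c})V_u(t)/n .$$
Take the supremum over $t$.

*Part (c).* If $\|t-\theta\|_\infty\le n^{-2/5}$, then $\|T_\delta t-T_\delta\theta\|_\infty\le Cn^{-2/5}$. The second inequality of (17), applied to this pair, gives $V_u(T_\delta t)\le(1+\omega)V_u(T_{2\delta}\theta)$. By Proposition 3 and the first inequality of (17),
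$$n\,\mathbb E_{\theta(x)}[u'(\hat\theta-\theta(x))]^2\le(1+n^{-c})V_u(\theta(x+2\delta)).$$

Take $|u|=1$ and put $f(x)=\log V_u(\theta(x))$. Proposition 2(b) gives $|f|\le C\log L$. Two applications of (17) with $\tau=t$ show that
$$\Delta(x)=f(x+2\delta)-f(x)+2\omega\ge0 .$$
Its integral telescopes:
$$\int_0^{x_0}\Delta(x)\,dx\le C\delta\log L+2\omega\le n^{-2c_1}$$
for some $c_1>0$. By Markov's inequality, $\Delta\le n^{-c_1}$ outside a set of measure at most $n^{-c_1}$. This proves (c). □

## APPENDIX E
## PROOF OF PROPOSITION 4

Take $|u|=1$ and condition on $\mathcal F$ and $\mathcal G$, as in Appendix C. Given the $\nu_k$, the term $B_2$ is an average of independent centered variables with average variance
$$v_\Lambda=\frac1{n_1}\sum_i\big[\langle(\psi^i)^2,\Lambda\rangle-\langle\psi^i,\Lambda\rangle^2\big].$$
Apply Lemma 2 to the centered functions $(\psi^i)^2-\|\psi^i\|^2$ and $\psi^i$. This gives $\mathbb E|v_\Lambda-v|\le L^Cn^{-1/3}$. Also,
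$$\mathbb E\langle|\psi^i|^3,\Lambda\rangle\le\|\psi^i\|_6^3\,\|\mathbb E\Lambda\|\le L^C .$$

By Markov's inequality, outside an event of probability $n^{-c}$, we have $|v_\Lambda-v|\le n^{-1/4}$ and the average third absolute moment is at most $n^{1/4}$. The Berry–Esseen theorem then shows that $\sqrt{n_1/v}\,B_2$ is within $n^{-c}$ of the standard normal law in Kolmogorov distance.

By (14) and (16), the quantities $\sqrt n\,B_1$, $\sqrt n\,B_3$ and $u'M^{-1}u-v$ have second moments at most $n^{-c}$. Since $v\ge c$, including them changes the distribution function by at most a negative power of $n$. The truncation event and $\mathcal G^c$ have probability $O(n^{-4})$. □
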